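# Sharp Cross-Task Stability Bounds for Multi-Task Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task kernel regression couples tasks through a positive definite penalty matrix $\Omega$. Its uniform stability is known to be bounded by the diagonal of $M=\Omega^{-1}$. We determine how far that bound can be improved when the example belongs to one task and the loss is measured on another, in the worst case over data sets and bounded kernels. The answer is given by a semidefinite program. It is exact for the absolute loss above an explicit sample size. For the squared loss with bounded labels and fits, it is correct within a factor 8 whenever the diagonal bound is nontrivial. It reduces to $M_{st}$ for graph Laplacian penalties, but can be far larger in general: up to factors involving only diagonal entries, it is $\operatorname{sech}D(s,t)$ for a metric $D$ on tasks. For stationary task sequences with equal sample sizes, we obtain the exact rate at which influence decays with lag. If such a coupling improves the diagonal bound by a large factor $h$, then in the limit of weak regularization the best possible rate is asymptotically $\pi/h$. A hyperbolic secant task matrix attains it, while the usual temporal penalty gives $2/h$.

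## 1 Introduction

When tasks are learned jointly, an example collected for one of them changes the predictions of the others. This is the purpose of multi-task learning, but it also lets a bad measurement in one city, or one month, affect the rest. For kernel ridge regression with task penalty $\Omega\otimes I$, [Wang *et al.*, 2016, Theorem 3.3] bound the effect of one of $m$ examples on the loss by
$$\beta\le\frac{\sigma^2\kappa^2}{2m}\max_t M_t .\tag{1}$$
Here $M_t$ is the $t$th diagonal entry of $M=\Omega^{-1}$, $\sigma$ is the Lipschitz constant of the loss, and $\kappa^2$ bounds the kernel. They use (1) to compare central, pairwise and temporal penalties with independent learning.

Bound (1) treats nearby and distant tasks alike, which leaves several questions. Can the effect of task $s$ on task $t$ be bounded by the entry $M_{st}$? If not, what replaces it? Can a temporal penalty be designed to keep the gain in (1) while confining the influence of each example to a short window? The difficulty is that influence passes through the data of all the other tasks, whose covariance operators need not commute.

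**Contribution** We answer these questions in the worst case over data sets and bounded kernels.

- For every $\Omega\succ0$, one semidefinite program gives both upper and lower bounds on cross-task stability (Theorem 3.2). The lower bounds need the sample-size conditions stated there.
- Its value is governed by a metric on tasks (Theorem 3.5). It equals $M_{st}$ for the penalties of [Wang *et al.*, 2016]. For some other well-conditioned penalties on $T$ tasks, (1) has the right order for every pair, although the off-diagonal entries of $M$ are smaller than the diagonal by a factor of order $\sqrt T$.
- For stationary task matrices and equal sample sizes, we find the exact decay rate (Theorem 4.1). We then bound this rate in terms of the gain in (1), sharply in the limit of weak regularization (Theorem 4.2).

## 2 Related Work

Uniform stability was introduced in [Bousquet and Elisseeff, 2002]. Multi-task versions appear in [Audiffren and Kadri, 2013; Zhang, 2015; Wang *et al.*, 2016; Wang *et al.*, 2018]. These give upper bounds overall or per task. The optimal high-probability generalization bound for a given stability constant was recently found in [Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026]. Our subject is the constant itself. The effect of task-specific designs on prediction gain is studied in [Chen *et al.*, 2026].

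The closest results concern decay of sensitivity in structured problems [Demko *et al.*, 1984; Rebeschini and Tatikonda, 2019; Shin *et al.*, 2022; Lin *et al.*, 2022]. Their rates depend on summaries such as bandwidth, degree and condition number. Some are tight over a class of problems. To our knowledge, none determines the worst-case rate for each given coupling.

Several of our tools are borrowed. Writing a worst case as a program over Gram matrices is the method of performance estimation [Drori and Teboulle, 2014; Taylor *et al.*, 2017]. Conjugation by exponential weights is due to [Combes and Thomas, 1973], and the use of $\operatorname{sech}$ as a Schur multiplier is standard [Bhatia and Parthasarathy, 2000]. The separation step in our lower bound follows the theory of diagonal Lyapunov stability [Barker *et al.*, 1978; Kraaijevanger, 1991]. It is akin to the exactness of diagonal scalings in robust control [Megretski and Treil, 1993]. Proposition 3.6 is an application of the discrete Kato inequality [Dodziuk and Mathai, 2006].

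## 3 Cross-Task Stability of Multi-Task Kernel Regression

This section treats arbitrary task matrices. All proofs are in the appendix.

### 3.1 Formulation and Objective

There are $T$ tasks and a feature map $\phi$ into a real Hilbert space, with $\|\phi(x)\|\le\kappa$. A data set $S$ has $n_r\ge1$ examples in task $r$. The set $S^+$ has one more example, in task $s$. Let $m=1+\sum_r n_r$. On either set the algorithm minimizes
$$\frac1m\sum_{r}\sum_{(x,y)\text{ in task }r} l\big(\langle w_r,\phi(x)\rangle,y\big)+\sum_{r,j}\Omega_{rj}\langle w_r,w_j\rangle .$$
As in [Bousquet and Elisseeff, 2002], the factor $1/m$ is the same in both problems. Let $w$ and $w^+$ be the minimizers. Matrices act on tuples of vectors by $(\Omega w)_r=\sum_j\Omega_{rj}w_j$.

**Definition 3.1.** *The cross-task stability $\beta_{s\to t}$ is the supremum of*
$$\big|l(\langle w_t^+,\phi(x)\rangle,y)-l(\langle w_t,\phi(x)\rangle,y)\big|$$
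*over feature maps bounded by $\kappa$, pairs $(S,S^+)$ of the given sizes, and test points $(x,y)$.*

For the squared loss we follow [Wang *et al.*, 2016] and restrict the supremum to cases where all labels and both fitted predictors are bounded by $B$. Then $\sigma=4B$.

### 3.2 Matching Upper and Lower Bounds

Let $\nu\in[0,\infty)^T$. Given vectors $e,v_1,\dots,v_T$ in a Hilbert space, put $g_r=\delta_{rs}e-(\Omega v)_r$. Define
$$\Gamma_{st}(\nu)=\max\Big\{\|v_t\|:\ \|e\|\le1,\ \ \langle g_r,v_r\rangle\ge\nu_r\|g_r\|^2\ \text{ for all } r\Big\}.\tag{2}$$
The constraints and $\|v_t\|^2$ are linear in the Gram matrix of $(e,v)$. So $\Gamma_{st}^2$ is the value of a semidefinite program of order $T+1$. We always have
$$|M_{st}|\le\Gamma_{st}(\nu)\le\sqrt{M_sM_t}.\tag{3}$$

**Theorem 3.2.** *(a) If $l(\cdot,y)$ is convex and $\sigma$-Lipschitz for every $y$, then*
$$\beta_{s\to t}\le\frac{\sigma^2\kappa^2}{2m}\,\Gamma_{st}(0).$$
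*Equality holds for the absolute loss with real labels if $n_r\ge1+\sqrt{\Omega_{rr}M_s}$ for all $r$.*

*(b) For the squared loss, let $\nu_r=m/(n_r\kappa^2)$. If $\kappa^2\max_rM_r\le m$, then*
$$\frac{B^2\kappa^2}{m}\,\Gamma_{st}(\nu)\le\beta_{s\to t}\le\frac{8B^2\kappa^2}{m}\,\Gamma_{st}(\nu).$$
*The upper bound does not need this condition.*

**Remark.** By (3), the upper bounds imply (1) with the same constant. Since $\Gamma_{ss}=M_s$, part (a) shows that this constant cannot be lowered for general convex losses. The condition in (b) holds whenever (1) is below the trivial bound $4B^2$.

### 3.3 A Metric on Tasks

To see how (2) depends on the pair of tasks, set $K=M+\operatorname{diag}(\nu)$.

**Definition 3.3.** *A vector $\alpha\in\mathbb R^T$ is admissible for $K$ if the matrix $[K_{rj}\cosh(\alpha_r-\alpha_j)]_{r,j}$ is positive semidefinite. Let*
$$D(s,t)=\sup\{|\alpha_s-\alpha_t|:\alpha\text{ admissible}\}.$$

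**Lemma 3.4.** *The admissible set is closed, convex, invariant under $\alpha\mapsto-\alpha$, and the same for $K$ and $K^{-1}$. The function $D$ is a metric with values in $[0,\infty]$, and*
$$\operatorname{sech}D(r,j)\ge\frac{|K_{rj}|}{\sqrt{K_{rr}K_{jj}}}.\tag{4}$$

The following is this section's main result.

**Theorem 3.5.** *Put $L_r=1/\Omega_{rr}+\nu_r$ and $U_r=M_r+2\nu_r$. For every $\Omega\succ0$, $\nu\ge0$ and $s\ne t$,*
$$\sqrt{L_sL_t}\,\operatorname{sech}D(s,t)\ \le\ \Gamma_{st}(\nu)\ \le\ \sqrt{U_sU_t}\,\operatorname{sech}D(s,t).$$

The upper bound turns each admissible vector into a weighted energy inequality. The lower bound shows that when no admissible vector separates $s$ from $t$ by more than a given amount, some data set carries the corresponding influence between them.

**Remark.** The two sides differ by at most the larger of 2 and the condition number of $\Omega$. They also differ by at most $2+\max_rM_r/\nu_r$. Neither factor grows with $T$ or with distance.

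By (4) and the triangle inequality, correlations along any chain of tasks force influence between its endpoints. No choice of the remaining entries of $M$ can cancel it. In particular, $\Gamma_{st}=0$ only if $s$ and $t$ lie in different connected components of the graph of nonzero entries of $M$.

### 3.4 Bounds under Different Penalties

**(a) Graph penalties.** All four penalties in Table 1 of [Wang *et al.*, 2016] have nonpositive off-diagonal entries.

**Proposition 3.6.** *If $\Omega_{rj}\le0$ for all $r\ne j$, then $\Gamma_{st}(\nu)=M_{st}$ for all $s,t,\nu$.*

For these penalties the sharp form of (1) therefore replaces $\max_tM_t$ by $M_{st}$. For example, the pairwise penalty $\Omega=(\lambda_pT+\lambda_s)I-\lambda_p\mathbf 1\mathbf 1^\top$ gives $\Gamma_{st}=\lambda_p/(\lambda_s(\lambda_pT+\lambda_s))$ for $s\neq t$.

**(b) Weak coupling with mixed signs.** For the next penalty, (1) can be improved by no more than a constant factor for any pair.

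**Proposition 3.7.** *Let $H$ be a symmetric $T\times T$ Hadamard matrix, and let $M=\tau\big(I+H/(2\sqrt T)\big)$ with $\tau>0$ and $\tau\ge\max_r\nu_r$. Then $\Omega$ has condition number at most 3. For all $s\ne t$,*
$$|M_{st}|=\frac{\tau}{2\sqrt T},\qquad \Gamma_{st}(\nu)\ge\frac{\tau}{2\cosh 9}.$$

## 4 Lower Bounds for Temporally Ordered Tasks

We now consider tasks ordered in time, and ask how quickly influence can decay with the lag.

### 4.1 Model

**(a) Stationarity.** Let $\mu:\mathbb Z\to\mathbb R$ be even, with $\mu(0)=1$ and $\mu(1)\ne0$. Assume that every finite matrix $[\mu(r-j)]$ is positive definite. Each task has $n$ examples, and
$$M_{rj}=\frac{m}{n\kappa^2\varepsilon}\,\mu(r-j).$$
The number $\varepsilon>0$ measures the strength of regularization. For the squared loss, (1) reads $\beta\le8B^2/(n\varepsilon)$, and $K$ is proportional to the Toeplitz matrix of
$$\mu_\varepsilon(k)=\mu(k)+\varepsilon\mathbf 1\{k=0\}.$$

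**(b) Gain.** [Wang *et al.*, 2016] compare $M_t$ with its value $1/\lambda_s$ under independent learning. For their penalties, $1/\lambda_s=\lambda_{\max}(M)$. We therefore define the *gain* of $\mu$ by
$$h=\sup_T\ \lambda_{\max}\big([\mu(r-j)]_{r,j\le T}\big)\in(1,\infty].$$
It is the factor by which coupling improves (1) for a long sequence of tasks.

### 4.2 Theory

Call a sequence positive semidefinite if all its Toeplitz matrices are. For $\varepsilon\ge0$ define
$$\theta^*(\varepsilon)=\max\{\theta\ge0:\ k\mapsto\mu_\varepsilon(k)\cosh(\theta k)\text{ is positive semidefinite}\}.\tag{5}$$
By Lemma 3.4, the set in (5) is a closed bounded interval containing 0. It grows with $\varepsilon$. Since positive semidefiniteness is preserved under limits, $\theta^*(\varepsilon)\downarrow\theta^*(0)$ as $\varepsilon\downarrow0$.

**Theorem 4.1.** *In the model of Section 4.1 with the squared loss, let $n\ge1/\varepsilon$. For all $T$ and all $s,t$ at lag $k=|s-t|\ge1$,*
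$$\frac{B^2}{n}\,e^{-(\theta^*(\varepsilon)+\eta_k)k}\ \le\ \beta_{s\to t}\ \le\ \frac{16B^2}{n}\Big(2+\frac1\varepsilon\Big)e^{-\theta^*(\varepsilon)k}.$$
*Here $\eta_k\to0$, and the sequence $(\eta_k)$ depends only on $\mu$ and $\varepsilon$.*

Thus worst-case influence never decays faster than exponentially, even if $\mu$ has finite support. We can now optimize over all stationary task matrices. Let $Z(\theta)=\sum_{k\in\mathbb Z}\operatorname{sech}(k\theta)$. It decreases continuously from $\infty$ to 1 on $(0,\infty)$.

**Theorem 4.2.** *Let $1<h<\infty$, and let $\theta_h$ solve $Z(\theta_h)=h$. Then $\pi/h\le\theta_h\le\pi/(h-1)$, and the following hold.*

*(a) Every $\mu$ as in Section 4.1 with gain $h$ satisfies*
$$\theta^*(\varepsilon)\le\frac{\pi(1+\varepsilon)}{h-1}\quad\text{for all }\varepsilon\ge0,\qquad\text{and}\qquad\theta^*(0)\le\theta_h .$$

*(b) The two sequences $\mu(k)=(\pm1)^k\operatorname{sech}(k\theta_h)$ have gain $h$, and $\theta^*(\varepsilon)=\theta_h$ for every $\varepsilon\ge0$. No other sequence of gain $h$ has $\theta^*(0)=\theta_h$.*

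**Remark.** Stationarity is needed here. Cutting time into independent blocks stops all influence between blocks, but leaves some consecutive tasks uncoupled.

The data sets behind Theorem 4.1 use features whose dimension grows with $T$. The next result shows that two features already attain the rate along a sequence of lags. Let
$$\theta_0=-\limsup_{k\to\infty}k^{-1}\log|\mu(k)|$$
be the decay rate of the entries of $M$. Positive semidefinite sequences are bounded, so $\theta^*(\varepsilon)\le\theta_0$. When equality holds, the rate is attained by giving all examples in $S$ zero features. Otherwise it is attained by a seasonal regressor.

**Proposition 4.3.** *Suppose $\varepsilon>0$ and $\theta^*(\varepsilon)<\theta_0$. Use the squared loss and the linear kernel on $\mathbb R^2$. There is a frequency $\xi$ for which the following holds when every input of task $r$ equals $x_r=\kappa(\cos\xi r,\sin\xi r)$.*

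*Adding an example at $x_s$ changes the prediction of task $t\ne s$ at $x_t$ by a multiple of that example's fitted residual. As both ends of the task sequence recede from $s$ and $t$, this multiple tends to $q(s-t)/n$, where*
$$\limsup_{k\to\infty}|q(k)|^{1/k}=e^{-\theta^*(\varepsilon)}.$$

## 5 Examples

We evaluate (5) in closed form for several task matrices. The difference penalty of order $a$ is
$$\lambda_s\sum_r\|w_r\|^2+\lambda_p\sum_r\|(\Delta^aw)_r\|^2.$$
We use its stationary version: the sums run over $\mathbb Z$ and are minimized over the weights outside $\{1,\dots,T\}$. Then $\mu$ has Fourier series proportional to $1/(\lambda+(2-2\cos\xi)^a)$, where $\lambda=\lambda_s/\lambda_p$. Up to boundary terms, $a=1$ is the temporal penalty in [Wang *et al.*, 2016].

**Proposition 5.1.** *The rates in Table 1 hold. For second differences, $\theta^*(\varepsilon)<\theta_0$ for every $\varepsilon\ge0$.*

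| Task matrix | Decay rate $\theta_0$ of $M_{st}$ | Worst-case rate $\theta^*(0)$ | $\theta^*(0)$ as $h\to\infty$ |
|---|---|---|---|
| $\operatorname{sech}(\theta k)$ | $\theta$ | $\theta$ | $\sim\pi/h$ |
| First differences, $e^{-\theta\lvert k\rvert}$ | $\theta$ | $\theta$ | $\sim2/h$ |
| Second differences | root of $4\sinh^4\theta=\lambda\cosh^2\theta$ | root of $8\sinh^4\theta=\lambda\cosh2\theta$ | $\sim2^{3/4}/h$ |
| Gaussian, $e^{-k^2/(2\ell^2)}$ | $\infty$ | $1/(2\ell^2)$ | $\sim\pi/h^2$ |
| Triangular, $(1-\lvert k\rvert/h)_+$, integer $h\ge2$ | $\infty$ | $0$ | $0$ |

Table 1: Decay of the task matrix, and decay of worst-case influence in the limit $\varepsilon\downarrow0$.

The two matrices whose entries decay fastest give the slowest decay of influence. For second differences, substituting $|M_{st}|$ into (1) underestimates the stability by a factor exponential in the lag, at every strength of regularization.

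## 6 Conclusion

For graph penalties, the diagonal bound of [Wang *et al.*, 2016] extends sharply to the whole matrix $M$. For general penalties, worst-case influence follows the metric $D$. Among stationary penalties of equal, large gain under weak regularization, the decay rate of the usual temporal penalty can be improved by a factor $\pi/2$, and asymptotically by no more. The extremal data sets give different tasks different inputs. We make no claim about typical samples from a common input distribution.

## Appendix A: Proofs for Section 3

### A.1 Preliminaries

For $P\succeq0$ and a tuple of vectors $z$, Cauchy–Schwarz gives
$$\|(Pz)_r\|^2\le P_{rr}\langle z,Pz\rangle.\tag{6}$$

Let $(e,v)$ be feasible in (2). Summing the constraints gives $\langle v,\Omega v\rangle\le\langle e,v_s\rangle\le\|v_s\|$. Applying (6) with $P=M$ and $z=\Omega v$ gives $\|v_r\|^2\le M_r\langle v,\Omega v\rangle$. Together these yield $\|v_s\|\le M_s$. Using (6) once more with $P=\Omega$, we obtain
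$$0\le\langle v,\Omega v\rangle\le\langle e,v_s\rangle\le M_s,\qquad\|v_r\|\le\sqrt{M_rM_s},\qquad\|g_r\|\le1+\sqrt{\Omega_{rr}M_s}.\tag{7}$$
So the feasible Gram matrices form a compact set, and the maximum in (2) is attained by vectors in $\mathbb R^{T+1}$. The choice $v_r=M_{rs}e$ has $g=0$ and is feasible. This proves (3).

Let $C$ be block diagonal with $C_r\succeq0$ and $\nu_rC_r\preceq I$, and put $G=(\Omega\otimes I+C)^{-1}$. For a unit vector $e$, the tuple $v_r=G_{rs}e$ has $g_r=C_rv_r$. It is feasible because $C_r\succeq\nu_rC_r^2$. Hence
$$\|G_{ts}\|\le\Gamma_{st}(\nu).\tag{8}$$

### A.2 Proof of Theorem 3.2

Write $(x^+,y^+)$ for the added example. Both lower bounds use the linear kernel on the ball of radius $\kappa$ in $\mathbb R^{T+1}$, and a maximizer $(e,v)$ of (2). We may assume $v_t\ne0$.

**(a), upper bound.** Let $F_r$ be the part of the loss term on $S$ that belongs to task $r$. By optimality, there are $p_r\in\partial F_r(w_r)$, $p_r^+\in\partial F_r(w_r^+)$ and $|\zeta|\le\sigma$ such that
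$$p_r+2(\Omega w)_r=0,\qquad p_r^++\delta_{rs}\zeta\phi(x^+)/m+2(\Omega w^+)_r=0.$$
Set $v=\frac{2m}{\sigma\kappa}(w^+-w)$ and $e=-\zeta\phi(x^+)/(\sigma\kappa)$. Then $g_r=\frac m{\sigma\kappa}(p_r^+-p_r)$. Subdifferentials are monotone, so $\langle g_r,v_r\rangle\ge0$. Thus $\|w_t^+-w_t\|\le\sigma\kappa\Gamma_{st}(0)/(2m)$. The loss changes by at most $\sigma\kappa$ times this.

**(a), equality.** Give task $r$ exactly $n_r$ copies of $(\kappa g_r/n_r,\,0)$. These inputs lie in the ball by (7), and $w=0$.

Put $\bar w=\kappa v/(2m)$, and add $(\kappa e,y^+)$ with $y^+>\langle\bar w_s,\kappa e\rangle$. At $\bar w$ the absolute loss has slope $-1$ on the new example. It has subgradient $+1$ on every old example, because $\langle g_r,v_r\rangle\ge0$. The resulting subgradient of the objective in task $r$ is
$$\frac\kappa m\big(g_r-\delta_{rs}e+(\Omega v)_r\big)=0.$$
So $w^+=\bar w$. At the test point $(\kappa v_t/\|v_t\|,\,0)$ the loss changes by $\kappa^2\Gamma_{st}(0)/(2m)$.

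**(b), upper bound.** Let $C_r=\frac1m\sum\phi(x)\phi(x)^\top$, summed over task $r$ in $S$. Then $\nu_rC_r\preceq I$. Let $\rho=y^+-\langle w_s^+,\phi(x^+)\rangle$ be the fitted residual. Subtracting the two normal equations gives
$$w_r^+-w_r=\frac{\rho}{m}\,G_{rs}\,\phi(x^+).\tag{9}$$
Now use (8), $|\rho|\le2B$ and $\sigma=4B$.

**(b), lower bound.** If $g_r\ne0$, then $\langle g_r,v_r\rangle\ge\nu_r\|g_r\|^2>0$, and we put
$$x_r=\sqrt{\frac{m}{n_r\langle g_r,v_r\rangle}}\;g_r.$$
Otherwise put $x_r=0$. In both cases $\|x_r\|\le\kappa$. Give task $r$ exactly $n_r$ copies of $(x_r,0)$. Then $w=0$ and $C_rv_r=g_r$, so $v_r=G_{rs}e$.

Add the example $(\kappa e,B)$. By (9) and (7),
$$w^+=\frac{\kappa\rho}{m}v,\qquad\rho=\frac{B}{1+\kappa^2\langle e,v_s\rangle/m}\in[B/2,B].$$
By (7), all predictions are bounded by $B\kappa^2\max_rM_r/m\le B$. At the test point $(\kappa v_t/\|v_t\|,-B)$ the loss increases by at least $2B\kappa^2\rho\|v_t\|/m\ge B^2\kappa^2\Gamma_{st}(\nu)/m$. ∎

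### A.3 Proof of Lemma 3.4

Closedness and symmetry are clear. Let $N(\alpha)=e^{\operatorname{diag}\alpha}Ke^{-\operatorname{diag}\alpha}$. Its symmetric part is the matrix in Definition 3.3. The identity
$$N^{-1}+N^{-\top}=N^{-1}(N+N^\top)N^{-\top}$$
shows that $K$ and $K^{-1}$ have the same admissible vectors.

For convexity, let $\alpha,\alpha'$ be admissible and let $x\in\mathbb C^T$. The function
$$f(z)=x^*N\big((1-z)\alpha+z\alpha'\big)x$$
is entire, and bounded on $0\le\operatorname{Re}z\le1$. On the two boundary lines the matrix is a conjugate of $N(\alpha)$ or $N(\alpha')$ by a diagonal unitary, so $\operatorname{Re}f\ge0$ there. The three-lines theorem applied to $e^{-f}$ gives $\operatorname{Re}f\ge0$ on $[0,1]$. This proves convexity.

As a supremum of pseudometrics, $D$ satisfies the triangle inequality. It separates points because $K\succ0$ makes every small $\alpha$ admissible. Inequality (4) follows from the $2\times2$ principal minors. ∎

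### A.4 Proof of Theorem 3.5

For a tuple $u$, write $y=Ku$ and $E_r=\langle u_r,y_r\rangle$.

**Step 1: an energy inequality.** Let $\alpha$ be admissible, shifted so that $\alpha_t=0$. Put $X_r=\tanh\alpha_r$ and
$$b_r=1+X_s^2-2X_sX_r=1-X_r^2+(X_r-X_s)^2.$$
Then $b_r>0$, $b_t\ge1$ and $b_s=\operatorname{sech}^2\alpha_s$. We claim that for every $u$,
$$\max\Big\{\frac{\|y_t\|^2}{K_{tt}},\ \frac{\|u_t\|^2}{(K^{-1})_{tt}}\Big\}\le\sum_rb_rE_r.\tag{10}$$

Let $P_{rj}=K_{rj}\cosh(\alpha_r-\alpha_j)$ and $z_r=u_r\operatorname{sech}\alpha_r$. We have the two identities
$$\cosh(\alpha_r-\alpha_j)=\cosh\alpha_r\cosh\alpha_j\,(1-X_rX_j),$$
$$\tfrac12(b_r+b_j)=(1-X_rX_j)+(X_r-X_s)(X_j-X_s).$$
They give
$$\sum_rb_rE_r=\sum_{r,j}P_{rj}\langle z_r,z_j\rangle\Big(1+\frac{(X_r-X_s)(X_j-X_s)}{1-X_rX_j}\Big)=\langle z,Pz\rangle+\sum_{k\ge0}\langle z^{(k)},Pz^{(k)}\rangle,$$
where $z^{(k)}_r=(X_r-X_s)X_r^kz_r$. Since $P\succeq0$, the sum is at least $\langle z,Pz\rangle$.

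Now $y_t=(Pz)_t$ and $P_{tt}=K_{tt}$, so (6) gives the first half of (10). The vector $\alpha$ is also admissible for $K^{-1}$. Exchanging $(K,u,y)$ with $(K^{-1},y,u)$ gives the second half.

**Step 2: the upper bound.** Let $(e,v)$ be feasible and take $u=\Omega v$, so that $y_r=v_r+\nu_ru_r$. The constraints in (2) become
$$E_r\le0\quad(r\ne s),\qquad E_s\le\langle e,v_s\rangle+2\nu_s\langle e,u_s\rangle-\nu_s\|e\|^2 .$$
By (6),
$$\frac{\|v_s\|^2}{M_s}+\nu_s\|u_s\|^2\le\langle u,Ku\rangle\le E_s.$$
The inequality of arithmetic and geometric means then gives
$$2E_s\le(M_s+2\nu_s)\|e\|^2+\frac{\|v_s\|^2}{M_s}+\nu_s\|u_s\|^2\le U_s+E_s.$$
So $E_s\le U_s$.

The right side of (10) is at most $b_sE_s+E_t$. Also $\nu_t(K^{-1})_{tt}\le1$, since the $t$th column $x$ of $K^{-1}$ satisfies $x_t=x^\top Kx\ge\nu_tx_t^2$. Therefore
$$\|v_t\|^2=\|y_t\|^2+\nu_t^2\|u_t\|^2-2\nu_tE_t\le U_t(b_sE_s+E_t)-2\nu_tE_t=U_tb_sE_s+M_tE_t.$$
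This is at most $U_sU_t\operatorname{sech}^2\alpha_s$. Optimizing over $\alpha$ proves the upper bound.

**Step 3: separation.** If $s$ and $t$ lie in different components of the graph of $M$, every $\alpha$ that is constant on components is admissible. Then $D(s,t)=\infty$ and the lower bound is trivial. Otherwise both $D(s,t)$ and $\Gamma_{st}$ depend only on the common component. So assume the graph is connected. Then $D(s,t)<\infty$ by (4) and the triangle inequality.

Fix $d>D(s,t)$ and put $\eta=e^{-2d}$. We claim that some $u\in(\mathbb R^T)^T$ satisfies
$$E_r<0\quad(r\ne s,t),\qquad\eta E_s+E_t<0.\tag{11}$$
These $T-1$ quantities are linear in the Gram matrix of $u$, which ranges over all positive semidefinite matrices. Their values therefore form a convex cone.

Suppose this cone misses the open negative orthant. A separating hyperplane gives a nonzero $a\in[0,\infty)^T$ with $a_s=\eta a_t$ and $\sum_ra_rE_r\ge0$ for all $u$. That is,
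$$[(a_r+a_j)K_{rj}]_{r,j}\succeq0.$$
If $a_r=0$, row $r$ of this matrix vanishes, so $a_j=0$ for every neighbor $j$ of $r$. By connectivity, all $a_r$ are therefore positive. Then $\alpha_r=\frac12\log a_r$ is admissible, because $\cosh(\alpha_r-\alpha_j)=(a_r+a_j)/(2\sqrt{a_ra_j})$. But $\alpha_t-\alpha_s=d>D(s,t)$, a contradiction. This proves (11).

**Step 4: the lower bound.** Take $u$ as in (11) and let $v=Mu$. For $r\ne s,t$ we have $-\langle u_r,v_r\rangle>\nu_r\|u_r\|^2$. Set
$$C_r=\frac{u_ru_r^\top}{-\langle u_r,v_r\rangle}\quad(r\neq s,t),\qquad C_s=C_t=0.$$
Then $\nu_rC_r\preceq I$ for all $r$, and $C_rv_r=-u_r$ for $r\ne s,t$. Hence $v_r=G_{rs}u_s+G_{rt}u_t$ for every $r$.

A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. So $G_{ss}\succeq I/\Omega_{ss}$ and $G_{tt}\succeq I/\Omega_{tt}$. The last inequality in (11) now gives
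$$0>\eta L_s\|u_s\|^2+L_t\|u_t\|^2+(1+\eta)\langle u_t,G_{ts}u_s\rangle\ge\Big(2\sqrt{\eta L_sL_t}-(1+\eta)\|G_{ts}\|\Big)\|u_s\|\|u_t\|.$$
Since $2\sqrt\eta/(1+\eta)=\operatorname{sech}d$, we get $\|G_{ts}\|>\sqrt{L_sL_t}\operatorname{sech}d$. Apply (8) and let $d\downarrow D(s,t)$. ∎

### A.5 Proof of Proposition 3.6

Let $(e,v)$ be feasible and put $x_r=\|v_r\|$. By the sign condition,
$$x_r(\Omega x)_r\le\langle v_r,(\Omega v)_r\rangle\le\delta_{rs}x_r.$$
If $x_r=0$, then $(\Omega x)_r\le0$ directly. So $(\Omega x)_r\le\delta_{rs}$ for all $r$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $x_t\le M_{st}$, and (3) gives equality. ∎

### A.6 Proof of Proposition 3.7

The spectrum of $M$ lies in $[\tau/2,3\tau/2]$. So $L_r\ge\tau/2$ and $\|K\|\le5\tau/2$. By Theorem 3.5, it suffices to show that no admissible $\alpha$ has range $R=\max\alpha-\min\alpha\ge9$.

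Suppose one does. Some interval of length 1 contains $\alpha_j$ for all $j$ in a set $J$ with $|J|\ge T/(R+1)$. At one of the two extremes of $\alpha$ there is an index $r$ with $|\alpha_r-\alpha_j|\ge(R-1)/2$ for all $j\in J$.

Let $P\succeq0$ be the matrix in Definition 3.3. Its block $P_{JJ}$ is the symmetric part of $N(\alpha)_{JJ}$, so $\|P_{JJ}\|\le\mathrm e\|K\|$. Positivity gives $\sum_{j\in J}P_{rj}^2\le P_{rr}\|P_{JJ}\|$. Hence
$$\frac{\cosh^2((R-1)/2)}{4(R+1)}\le\frac{25\,\mathrm e}{4}<17 .$$
The left side exceeds 18 at $R=9$ and increases afterwards, a contradiction. ∎

## Appendix B: Proofs for Sections 4 and 5

### B.1 Proof of Theorem 4.1

Here $\nu_r=m/(n\kappa^2)$ and $M_r=\nu_r/\varepsilon$. The condition $\kappa^2M_r\le m$ is $n\ge1/\varepsilon$. Theorems 3.2(b) and 3.5 give
$$\frac{B^2}n\operatorname{sech}D(s,t)\le\beta_{s\to t}\le\frac{8B^2}n\Big(2+\frac1\varepsilon\Big)\operatorname{sech}D(s,t).$$
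The vector $\alpha_r=\theta^*(\varepsilon)r$ is admissible, so $D(s,t)\ge\theta^*(\varepsilon)k$.

Let $d_k$ be the distance between $0$ and $k$ for the matrix $[\mu_\varepsilon(r-j)]_{0\le r,j\le k}$. Restricting an admissible vector to a principal submatrix keeps it admissible, so $D(s,t)\le d_k$. Since $e^{-x}\le\operatorname{sech}x\le2e^{-x}$ for $x\ge0$, it remains to show that
$$\theta:=\limsup_k d_k/k\le\theta^*(\varepsilon).$$

By (4) and $\mu(1)\ne0$, consecutive entries of any admissible vector differ by at most a constant $c=c(\mu,\varepsilon)$. So $\theta\le c$. By compactness and symmetry, there is an admissible $\alpha$ on $\{0,\dots,k\}$ with $\alpha_k-\alpha_0=d_k$.

Fix $W$ and let $k>W$. By stationarity, each translate $(\alpha_{i+j})_{0\le j\le W}$ with $0\le i\le k-W$ is admissible on $\{0,\dots,W\}$. By Lemma 3.4, so is their average $\bar\alpha$. Its increments telescope:
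$$\bar\alpha_{j+1}-\bar\alpha_j=\frac{\alpha_{k-W+j+1}-\alpha_j}{k-W+1}=\frac{d_k+O(cW)}{k-W+1}.$$
Let $k\to\infty$ along a subsequence with $d_k/k\to\theta$. By closedness, $(\theta j)_{0\le j\le W}$ is admissible. Since $W$ was arbitrary, $\theta\le\theta^*(\varepsilon)$. ∎

### B.2 Proof of Theorem 4.2

Poisson summation gives
$$\sum_k\operatorname{sech}(k\theta)e^{ik\xi}=\frac\pi\theta\sum_j\operatorname{sech}\frac{\pi(\xi+2\pi j)}{2\theta}>0 .$$
So $\operatorname{sech}(k\theta)$ has positive definite Toeplitz matrices, and $Z(\theta)\ge\pi/\theta$. Comparison with an integral gives $Z(\theta)\le1+\pi/\theta$. The bounds on $\theta_h$ follow.

(a) Write $\theta^*=\theta^*(\varepsilon)$. There is nothing to prove if $\theta^*=0$. Otherwise, the $2\times2$ minors in (5) give $|\mu(k)|\le(1+\varepsilon)\operatorname{sech}(k\theta^*)$ for $k\ne0$. Hence
$$h\le\sum_k|\mu(k)|\le1+(1+\varepsilon)\big(Z(\theta^*)-1\big).\tag{12}$$
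The first claim follows from $Z(\theta^*)-1\le\pi/\theta^*$. The second follows from the monotonicity of $Z$.

(b) A nonnegative summable $\mu$ has gain $\sum_k\mu(k)$, as one sees by testing on constant vectors. So $\operatorname{sech}(k\theta_h)$ has gain $h$. For this sequence, $\mu_\varepsilon(k)\cosh(k\theta)$ equals $1+\varepsilon\mathbf 1\{k=0\}$ at $\theta=\theta_h$, and is unbounded for larger $\theta$. Thus $\theta^*(\varepsilon)=\theta_h$. Multiplying by $(-1)^k$ conjugates each Toeplitz matrix by a diagonal sign matrix, and changes neither the gain nor the rate.

Conversely, suppose $\mu$ has gain $h$ and $\theta^*(0)=\theta_h$. Then equality holds throughout (12). So $P(k)=\mu(k)\cosh(k\theta_h)$ is positive semidefinite with $P(0)=|P(1)|=1$. Its Gram vectors satisfy $z_{k+1}=P(1)z_k$, which gives $P(k)=P(1)^k$. ∎

### B.3 Proof of Proposition 4.3

The function $F(z)=\sum_k\mu_\varepsilon(k)e^{ikz}$ is analytic on $|\operatorname{Im}z|<\theta_0$, and
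$$\operatorname{Re}F(\xi+i\theta)=\sum_k\mu_\varepsilon(k)\cosh(k\theta)\cos(k\xi).$$
A summable even sequence is positive semidefinite exactly when its Fourier series is nonnegative. So for $0\le\theta<\theta_0$,
$$\theta\le\theta^*(\varepsilon)\iff\min_\xi\operatorname{Re}F(\xi+i\theta)\ge0 .\tag{13}$$
This equivalence also holds for $\varepsilon=0$. By continuity, $\operatorname{Re}F(\xi+i\theta^*(\varepsilon))=0$ for some $\xi$. Fix this $\xi$.

Put $Q(k)=\mu_\varepsilon(k)\cos(k\xi)$, with Toeplitz matrix $Q_T$. For the stated inputs, the Woodbury identity gives
$$\big[x_t^\top G_{ts}x_s\big]_{t,s}=\frac mn\big(I-\varepsilon Q_T^{-1}\big).$$
By (9), the multiple in the statement is $-\varepsilon(Q_T^{-1})_{ts}/n$.

Convolution by $Q$ is bounded on $\ell_2(\mathbb Z)$, and dominates $\varepsilon I$ because $\mu(k)\cos(k\xi)$ is positive semidefinite. By Galerkin convergence for coercive operators, the inverses of its finite sections converge entrywise to its inverse. So the limit $q$ exists. It is the sequence of Fourier coefficients of $-\varepsilon/\widehat Q$, where $\widehat Q(z)=\sum_kQ(k)e^{ikz}$.

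By the choice of $\xi$, $\widehat Q(i\theta^*(\varepsilon))=0$. If $\limsup|q(k)|^{1/k}<e^{-\theta^*(\varepsilon)}$, the identity $\widehat q\,\widehat Q=-\varepsilon$ would extend analytically to that point, which is impossible. The opposite inequality follows from (8), Theorem 3.5 and $D(s,t)\ge\theta^*(\varepsilon)|s-t|$. ∎

### B.4 Proof of Proposition 5.1

The first row is Theorem 4.2.

**First differences.** Here $\mu(k)=e^{-\theta|k|}$ with $2\cosh\theta=2+\lambda$. The sequence $\mu(k)\cosh(k\theta)=(1+e^{-2\theta|k|})/2$ is positive semidefinite. So $\theta^*(0)=\theta_0=\theta$. The gain is $\coth(\theta/2)\sim2/\theta$.

**Second differences.** Let $p(z)=\lambda+4(1-\cos z)^2$. At a zero $z_0=\xi_0+i\theta$, the number $1-\cos z_0$ is purely imaginary. So $\cos\xi_0=1/\cosh\theta$ and $\lambda=4\sinh^4\theta/\cosh^2\theta$. The positive root of this equation is the half-width of the strip where $1/p$ is analytic, so it equals $\theta_0$.

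With $x=\cos\xi$,
$$\operatorname{Re}\big(1-\cos(\xi+i\theta)\big)^2=1-\sinh^2\theta-2x\cosh\theta+x^2\cosh2\theta .$$
The minimum is at $x=\cosh\theta/\cosh2\theta\in(0,1]$ and equals $-2\sinh^4\theta/\cosh2\theta$. So $\operatorname{Re}p\ge0$ on the line $\operatorname{Im}z=\theta$ exactly when $8\sinh^4\theta/\cosh2\theta\le\lambda$. The left side increases with $\theta$, and reaches $\lambda$ before $\theta_0$ because $\cosh2\theta<2\cosh^2\theta$. Since $\operatorname{Re}(1/p)$ and $\operatorname{Re}p$ have the same sign, (13) gives the stated value of $\theta^*(0)$.

As $\lambda\to0$, we have $\theta^*(0)\sim(\lambda/8)^{1/4}$ and
$$\frac1h=\frac{\lambda}{2\pi}\int_{-\pi}^{\pi}\frac{d\xi}{p(\xi)}\sim\frac{\lambda^{1/4}}{2\sqrt2}.$$
So $h\theta^*(0)\to2^{3/4}$.

For general $\varepsilon$, take a zero $z_0$ with imaginary part $\theta_0$. Then
$$\operatorname{Re}p'(z_0)=-8\sin\xi_0\cos\xi_0\sinh^2\theta_0\ne0.$$
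So there is a direction $\omega$ with $\operatorname{Im}\omega<0$ and $\operatorname{Re}(p'(z_0)\omega)<0$. Along $z_0+\tau\omega$ with $\tau\downarrow0$, we have $\operatorname{Re}(1/p)\to-\infty$. By (13), $\theta^*(\varepsilon)<\theta_0$.

**Gaussian.** Let $c=e^{-1/(2\ell^2)}$. Jacobi's triple product states that
$$\sum_kc^{k^2}z^k=\prod_{j\ge1}(1-c^{2j})(1+c^{2j-1}z)(1+c^{2j-1}/z).$$
At $z=e^{i\xi}/c$ the product equals
$$(1+e^{i\xi})\prod_{j\ge1}(1-c^{2j})\,|1+c^{2j}e^{i\xi}|^2,$$
which has nonnegative real part. At $z=-e^\theta$ with $c^{-1}<e^\theta<c^{-3}$, exactly one factor is negative. By (13), $\theta^*(0)=1/(2\ell^2)$. The gain is $\sum_kc^{k^2}\sim\sqrt{2\pi}\,\ell$.

**Triangular.** The gain is $\sum_k\mu(k)=h$. For $\varepsilon=0$, $F$ is the Fejér kernel, which vanishes at $2\pi/h$. If $\theta^*(0)>0$, then by (13), $\operatorname{Re}F$ is a nonnegative harmonic function on a strip, with an interior zero. It would then vanish identically, contradicting $F(0)=h$. ∎
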